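# Action-Dependent Policies below Treewidth: Global Optimality with Logarithmically Many Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning, an action dependency graph (ADG) specifies which earlier actions each agent observes. Ding, Tang and Jing proved that locally optimal policies are globally optimal when the ADG is compatible with the value function. Compatibility forces an in-degree of at least the treewidth of the coordination graph, which is of order $\sqrt n$ for $n$ agents on a lattice. We prove a more general optimality theorem that goes below treewidth. The network is divided into regions, and compatibility is required only locally. In exchange, wrong actions near region boundaries must be correctable within a radius $\ell$. A single region gives back the earlier theorem. For bounded-degree networks that exclude a fixed minor, the resulting in-degree does not depend on $n$. On the square lattice it is $O(\ell)$, which is optimal. We then consider discounted lattice coordination problems with Gaussian preferences of any fixed positive strength. There, one fixed ADG of in-degree $O(\log n)$ makes every locally optimal policy exactly optimal with high probability, and $\Omega(\log n)$ is necessary. Policy tables shrink from $2^{\Omega(\sqrt n)}$ entries per state to polynomial size.

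## 1 INTRODUCTION

Cooperating agents that improve their policies one at a time can stop at a poor equilibrium. Letting agents observe earlier actions removes some of these equilibria, and letting them observe all earlier actions removes every suboptimal one [Bertsekas, 2021]. The price is a policy table that is exponential in the number of observed agents.

Ding et al. [2026] describe these observations by an ADG $G_d$ and call the resulting equilibria $G_d$-locally optimal. We refer to their main result (their Theorem 4.4) as the *compatibility theorem*. It says that a $G_d$-locally optimal policy $\pi$ is globally optimal if $Q^\pi$ decomposes along a subgraph of $G_d$ in which every parent set is a clique. This is efficient for tree-like coordination graphs (CGs). On a lattice, however, some agent must observe at least $\sqrt n$ others.

Compatibility protects against errors that can only be repaired by a joint change across the whole network. It is natural to ask whether fewer observations suffice when errors can be repaired locally. The difficulty is that an agent in an ADG does not control the response to its deviation. Its descendants may move to a worse equilibrium among themselves and so punish a useful change. We construct ADGs in which this cannot block a repair.

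We make three contributions.

(i) We prove an optimality theorem for *locally compatible* ADGs that contains the compatibility theorem as a special case (Theorem 4.3). The policy class and the equilibrium notion are unchanged, and the conclusion is exact optimality.

(ii) We construct such ADGs with in-degree independent of $n$ for all bounded-degree CGs excluding a fixed minor. On the square lattice we obtain the optimal order (Corollary 4.5 and Proposition 4.6).

(iii) For lattice coordination with arbitrarily weak Gaussian preferences, we show that the required in-degree is $\Theta(\log n)$ (Theorems 5.1 and 5.2).

## 2 RELATED WORK

**Coordination graph.** Coordinated reinforcement learning [Guestrin et al., 2002] maximizes a decomposed value function by variable elimination, at a cost exponential in treewidth. Approximate maximization can avoid this cost through graph partitions [Jung and Shah, 2006] or through correlation decay under random payoffs [Gamarnik et al., 2014]. Our correctability condition is a local form of the persistency criteria used in MAP inference [Swoboda et al., 2016]; see also Lang et al. [2019]. These works analyze optimization algorithms, whereas we ask about all equilibria of a policy class.

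**Action-dependent policy.** Chen and Zhang [2023] prove convergence to Nash policies for general dependency graphs. The closest work is Ding et al. [2026], whose framework we adopt and whose backward induction we reuse inside regions. Other recent work studies learned action dependencies [Gupta et al., 2026] and ADGs for linear quadratic control [Liu et al., 2026]. We know of no earlier guarantee of exact optimality for all $G_d$-locally optimal policies with in-degree below treewidth.

**Geometry and correlation decay.** We use two published theorems: minor-free graphs have asymptotic dimension at most two [Bonamy et al., 2024], and boundary influence decays exponentially in the planar random-field Ising model [Ding and Xia, 2021; Aizenman et al., 2020]. Treating the cells, edges and corners of a tiling in separate stages is a familiar device; see, for example, Brandão and Kastoryano [2019].

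## 3 PRELIMINARY

A multi-agent Markov decision process has agents $\mathcal N=\{1,\dots,n\}$, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, a kernel $P$, a reward $r$ and a discount $\gamma\in[0,1)$. Policies are deterministic, with value functions $V^\pi$ and
$$Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s').$$
By the Bellman optimality equation, $\pi$ is globally optimal if its joint action maximizes $Q^\pi(s,\cdot)$ at every state.

### 3.1 COORDINATION GRAPH

We allow terms of any order, which includes the usual pairwise case.

**Definition 3.1 (Coordination Graph).** An undirected graph $G_c$ on $\mathcal N$ is a CG of $f:\mathcal A\to\mathbb R$ if $f$ is a sum of terms, each depending only on the actions of a clique of $G_c$.

Distances are measured in $G_c$, and $B_t(X)$ is the set of agents within distance $t$ of $X$.

**Definition 3.2 (Correctability).** The function $f$ is *$\ell$-correctable on* $X\subseteq\mathcal N$ if it has a maximizer $x^*$ with the following property. For every $v\in X$ and every $a\in\mathcal A$ with $a_v\ne x_v^*$, some $U\subseteq B_\ell(v)$ satisfies
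$$f(x^*_U,a_{-U})>f(a).$$

For example, suppose that $f$ has a unique maximizer and that the agents without a strictly dominant action form components of diameter less than $\ell$. Then $f$ is $\ell$-correctable on $\mathcal N$. Indeed, if some agent of $B_\ell(v)$ has a strictly dominant action and is not playing it, reset that agent. Otherwise reset the component of $v$. Section 5 treats a model in which dominant actions can be arbitrarily rare.

### 3.2 NOTATIONS

An ADG $G_d$ gives each agent a parent set $N_d(i)\subseteq\{1,\dots,i-1\}$, and agent $i$ plays $\pi_i(s,a_{N_d(i)})$. The numbering of the agents is part of the design. The *in-degree* of $G_d$ is $\max_i|N_d(i)|$.

Fix a state. For $b\in\mathcal A_C$ with $C\subseteq\mathcal N$, let $\pi[b]$ be the joint action in which $C$ is held at $b$ and all other agents follow their policies in order. Thus $\pi[\varnothing]$ is the action actually played. Holding further agents at the actions they would take anyway has no effect:
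$$z=\pi[b],\quad C\subseteq C'\quad\Longrightarrow\quad \pi[z_{C'}]=z.\tag{1}$$

**Definition 3.3 ($G_d$-locally Optimal; Ding et al., 2026).** A policy $\pi$ is $G_d$-locally optimal if, at every state $s$ and with $f=Q^\pi(s,\cdot)$,
$$f(\pi[b])=\max_{a_i\in\mathcal A_i}f(\pi[b,a_i])\qquad\text{for all }i\in\mathcal N,\ b\in\mathcal A_{N_d(i)}.\tag{2}$$

A joint action is *stable on* $U$ if no change confined to $U$ increases $f$. We write $\operatorname{tw}$ for treewidth and $\mathbb T_L$ for the $L\times L$ square lattice with periodic boundary, where $L\ge3$. It satisfies $L\le\operatorname{tw}(\mathbb T_L)\le2L$.

## 4 LOCALLY COMPATIBLE ADG WITH OPTIMALITY GUARANTEE

### 4.1 LOCAL COMPATIBILITY

Throughout, $\ell\ge1$ is an integer and $\rho=2\ell+1$.

**Definition 4.1 ($\ell$-Partition).** An $\ell$-partition of $G_c$ is a partition of $\mathcal N$ into *regions* such that every ball of radius $3\rho$ meets at most three regions.

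The *boundary* $\partial$ consists of the agents with a neighbor in another region. The remaining agents form the *interior* $I$. The *type* of $v\in\partial$ is the set of regions meeting $B_\rho(v)$, so it has two or three elements. Let $K_\tau$ be the set of boundary agents of type $\tau$. A nonempty $K_\tau$ is a *link* if $|\tau|=2$ and a *junction* if $|\tau|=3$.

**Definition 4.2 (Locally Compatible ADG).** An ADG is locally compatible with an $\ell$-partition if junction agents come first, link agents next and interior agents last, and the following hold.

(a) The parents of a junction agent are exactly the earlier members of its junction.

(b) The parents of an agent in a link $K_\sigma$ are exactly the earlier members of $K_\sigma$ and all members of the junctions $K_\tau$ with $\tau\supset\sigma$.

(c) The parents of an interior agent $i$ include every $j<i$ that is joined to $i$ in $G_c$ by a path whose inner vertices, if any, all exceed $i$.

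Distinct junctions never observe one another, and neither do distinct links. This is where the savings arise.

### 4.2 A COORDINATION POLYMATRIX GAME

One might hope to argue that a $G_d$-locally optimal action is stable on every small ball. This can fail even for a single agent. Take actions in $\{0,1\}$, edges $1\to2$ and $1\to3$, and
$$f(a)=a_1-2a_2+4\cdot\mathbf 1[a_2=a_3].$$
Let agent 1 play $0$ and let agents 2 and 3 copy it. Neither follower gains by disagreeing with the other, and $f(1,1,1)=3<4=f(0,0,0)$. The policy is therefore $G_d$-locally optimal, although $f(1,0,0)=5$.

The repair is blocked because two agents respond to it without observing each other. Definition 4.2 ensures that when one junction deviates, at most one link responds near any other junction.

### 4.3 OPTIMALITY GUARANTEE

**Theorem 4.3 (Optimality of Locally Compatible ADG, proof in Appendix A).** *Let $\pi$ be $G_d$-locally optimal. Suppose that for each state $s$ there is a CG of $Q^\pi(s,\cdot)$ with an $\ell$-partition such that $G_d$ is locally compatible with the partition and $Q^\pi(s,\cdot)$ is $\ell$-correctable on $B_\rho(\partial)$. Then $\pi$ is globally optimal.*

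*Proof Sketch.* Interior agents respond optimally to every boundary action, and each link acts as a single player. Correctability then confines all loss to separated zones around the junctions. Suppose one junction switches to its optimal action. The loss in its own zone disappears. Any other zone meets at most one responding link, because two distinct triples share at most one pair. That link and the interior could have kept their old actions in the zone, so the loss there does not increase. The switch cannot be profitable, so the first zone had no loss. □

*Remark 4.4 (The compatibility theorem is the one-region case).* Compatibility means that $Q^\pi(s,a)=\sum_i f_i(a_{N_b(i)},a_i)$ for some $G_b\subseteq G_d$ whose parent sets $N_b(i)$ are cliques. Take the undirected version of $G_b$ as the CG and use one region. Then $\partial=\varnothing$, so correctability, (a) and (b) are vacuous. For (c), take a shortest path from $j$ to $i$ of the stated kind. If it had inner vertices, the largest would have both of its path neighbors as parents. These would be adjacent, giving a shorter path. Hence $j\in N_b(i)\subseteq N_d(i)$.

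With many regions, the in-degree no longer depends on the size of the network. Call an ADG *$\ell$-safe for $G_c$* if a $G_d$-locally optimal policy $\pi$ is globally optimal whenever every $Q^\pi(s,\cdot)$ has CG $G_c$ and is $\ell$-correctable on $\mathcal N$.

**Corollary 4.5 (Optimality below Treewidth, proof in Appendix A).**

*(i) If $G_c$ has maximum degree at most $d$ and excludes a fixed graph $F$ as a minor, it has an $\ell$-safe ADG whose in-degree is bounded in terms of $F$, $d$ and $\ell$ alone.*

*(ii) The lattice $\mathbb T_L$ has an $\ell$-safe ADG of in-degree $O(\min\{\ell,L\})$.*

These ADGs depend only on $G_c$ and $\ell$. Part (i) covers all bounded-degree planar networks. Part (ii) also covers spanning subgraphs of $\mathbb T_L$, such as the planar mesh, since adding edges to a CG only enlarges its balls. Its order cannot be improved.

**Proposition 4.6 (Proof in Appendix C).** *Every $\ell$-safe ADG for $\mathbb T_L$ has in-degree greater than $\min\{\ell/3,L\}-2$.*

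## 5 OPTIMALITY UNDER RANDOM PREFERENCES

### 5.1 LOGARITHMIC IN-DEGREE IS SUFFICIENT

Theorem 4.3 makes an assumption about $Q^\pi$. We now derive it from the reward and the kernel. Place $n=L^2$ agents with actions $\pm1$ on $\mathbb T_L$. Fix $J,\varepsilon>0$ and let
$$
\begin{aligned}
r(s,a)&=c_s+J\sum_{uv\in E(\mathbb T_L)}a_ua_v+\sum_v(h_s+\varepsilon\eta_{s,v})a_v,\\
P(s'|s,a)&=P_0(s'|s)+P_1(s'|s)\sum_v a_v .
\end{aligned}\tag{3}
$$
The $\eta_{s,v}$ are independent standard Gaussians, drawn once. The quantities $c_s,h_s,P_0,P_1,\gamma$ are deterministic and arbitrary, provided that $P$ is a kernel. Neighbors are thus rewarded for agreeing, each agent has a random preference, and the aggregate action drives the state.

Every ADG compatible with $Q^\pi$ has in-degree at least $\sqrt n$ in this model. Indeed, each lattice edge has a nonzero mixed difference in $Q^\pi$, so it must be an edge of $G_b$. Eliminating the agents of $G_b$ in decreasing order adds no edges, so its in-degree is at least $\operatorname{tw}(\mathbb T_L)$.

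**Theorem 5.1 (Logarithmic In-degree, proof in Appendix B).** *For all $J,\varepsilon>0$ there is a constant $C$ with the following property. For every $L$, $\mathcal S$ and $\delta\in(0,1/2]$, there is an ADG $G_d$ of in-degree at most*
$$C\log(n|\mathcal S|/\delta)$$
*such that, in every model (3), with probability at least $1-\delta$, all $G_d$-locally optimal policies are globally optimal. The ADG does not depend on $\eta$.*

*Proof Sketch.* Each $Q^\pi(s,\cdot)$ is a random-field Ising objective, but its uniform field depends on $\pi$ and $\eta$. We extend the known decay of boundary influence from one fixed field to all fields simultaneously. Supermodularity then gives correctability at a logarithmic radius. □

Ding et al. [2026, Theorem 5.1] show that, for any ADG, their policy iteration reaches a $G_d$-locally optimal policy in finitely many steps. With the ADG above it therefore reaches a globally optimal policy from every initialization, with probability at least $1-\delta$. Its tables have size polynomial in $n|\mathcal S|/\delta$.

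### 5.2 LOGARITHMIC IN-DEGREE IS NECESSARY

**Theorem 5.2 (Matching Lower Bound, proof in Appendix C).** *For all $J,\varepsilon>0$ there is $c>0$ with the following property. Consider (3) with one state, $\gamma=0$ and $h_s=0$. Let $G_d$ be any ADG of in-degree at most $c\log n$, chosen independently of $\eta$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $G_d$, some $G_d$-locally optimal policy is not globally optimal.*

*Proof Sketch.* Every square of logarithmic side contains a short path whose two earliest agents are not joined in $G_d$. In some square, the preferences force this path to act unanimously, with a small advantage for one of the two choices. Policy improvements that start from the other choice can never reverse it. □

## 6 CONCLUSION

Exact optimality of action-dependent policies does not require compatibility with the whole CG. On two-dimensional networks, the in-degree can be bounded in terms of the distance over which errors are repaired. For random lattice coordination this lowers it from order $\sqrt n$ to the optimal order $\log n$.

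The separation is asymptotic, since the constant in Theorem 5.1 can be very large when $\varepsilon/J$ is small. We have not bounded the number of policy iterations. We also leave open whether Corollary 4.5 extends to three-dimensional lattices, where four regions meet.

## A PROOF OF OPTIMALITY

Fix a state and put $f=Q^\pi(s,\cdot)$. Let $X=B_\rho(\partial)$, and let $x^*$ be the maximizer from Definition 3.2. An agent $v$ is *wrong* in a joint action $z$ if $z_v\ne x_v^*$.

**Lemma A.1.** *(i) A ball of radius $\ell$ meets at most one link. (ii) A boundary agent within distance $2\rho$ of a junction $K_\tau$ has its type contained in $\tau$. In particular, distinct junctions are more than $2\rho$ apart.*

*Proof.* (i) Let $u\in K_\sigma$ and $u'\in K_{\sigma'}$ be link agents at distance at most $2\ell$. Since $u'$ is a boundary agent, $B_1(u')$ meets both regions of $\sigma'$. Since $B_1(u')\subseteq B_\rho(u)$, we get $\sigma'\subseteq\sigma$, and so $\sigma'=\sigma$.

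(ii) Let $u$ be within distance $2\rho$ of $w\in K_\tau$. The ball $B_{3\rho}(w)$ meets the three regions of $\tau$, and hence no others. It contains $B_\rho(u)$. □

The next lemma is the backward induction of Ding et al. [2026], stopped at the boundary.

**Lemma A.2.** *For every $b\in\mathcal A_\partial$, the joint action $\pi[b]$ is stable on $I$.*

*Proof.* Put $g_i(a_{\le i})=\max_{a_{>i}}f(a)$. We show that $f(\pi[a_{\le i}])=g_i(a_{\le i})$ for all $a_{\le i}$, by downward induction from $i=n$ to $i=|\partial|$. The case $i=n$ is trivial.

Assume the claim for an interior agent $i$. Let $D$ be the component of $i$ in the subgraph of $G_c$ induced by $\{i,\dots,n\}$. By (c), all outside neighbors of $D$ lie in $N_d(i)$. Each term of $f$ therefore either avoids $D$ or involves only $D\cup N_d(i)$. Maximizing the two groups separately gives
$$g_i(a_{\le i})=g'(a_{N_d(i)},a_i)+g''(a_{<i}).$$
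For $b\in\mathcal A_{N_d(i)}$, the actions before $i$ in $\pi[b,a_i]$ do not depend on $a_i$. By the induction hypothesis, (2) thus says that $\pi_i(s,b)$ maximizes $g'(b,\cdot)$. Hence agent $i$ maximizes $g_i(a_{<i},\cdot)$ after every prefix $a_{<i}$. This proves the claim for $i-1$. □

For a junction or link $K$, let $O(K)$ be the common set of parents that its members have outside $K$. It is empty for a junction. Applying (2) to the members of $K$ in increasing order gives
$$f(\pi[b])=\max_{c\in\mathcal A_K}f(\pi[b,c])\qquad\text{for all }b\in\mathcal A_{O(K)}.\tag{4}$$
Define $y=\pi[\varnothing]$ and, for each junction $K_\tau$, define $y^\tau=\pi[x^*_{K_\tau}]$.

**Lemma A.3.** *The actions $y$ and $y^\tau$ are stable on $I$. Moreover:*

*(i) $y$ is stable on $K_\sigma\cup I$ for every link $K_\sigma$.*

*(ii) $y^\tau$ is stable on $K_\sigma\cup I$ for every link with $\sigma\subset\tau$.*

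*(iii) $y^\tau$ and $y$ agree at every boundary agent whose type is not contained in $\tau$.*

*(iv) $f(y)\ge f(y^\tau)$.*

*Proof.* Stability on $I$ follows from (1) and Lemma A.2.

For (i) and (ii), let $z$ be the action in question, $K=K_\sigma$ and $O=O(K)$. The agents held fixed in the definition of $z$ belong to $O$, so $z=\pi[z_O]$ by (1). No boundary agent outside $K$ has a parent in $K$. Hence $\pi[z_O,c]$ agrees with $z$ on $\partial\setminus K$ for every $c\in\mathcal A_K$. By (1) and Lemma A.2, it is a best completion of its boundary action. Equation (4) now says that $z$ is stable on $K\cup I$.

Statement (iii) follows from (a) and (b), because these agents have no ancestor in $K_\tau$. Statement (iv) follows from (4) with $K=K_\tau$. □

**Lemma A.4.** *Let $z$ be stable on $I$, and on $K\cup I$ for each link $K$ in a family $\mathcal K$. Let $W$ be the set of wrong boundary agents of $z$ outside the links of $\mathcal K$. Then every wrong agent of $z$ in $X$ lies in $B_\ell(W)$.*

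*Proof.* Let $v\in X$ be wrong. Choose $U\subseteq B_\ell(v)$ as in Definition 3.2, and delete its correct members. If $U\cap W=\varnothing$, Lemma A.1(i) shows that $U\subseteq I$ or $U\subseteq K\cup I$ for a single $K\in\mathcal K$. This contradicts stability. □

**Proof of Theorem 4.3**

*Step 1: Locating the errors.* For each junction define the zone $Z_\tau=B_{2\ell}(K_\tau)\subseteq X$. By Lemma A.1(ii), the zones are disjoint and pairwise nonadjacent. Let $Z_0$ be the set of agents in no zone.

Apply Lemma A.4 to $y$ with all links. Every wrong agent of $y$ in $X$ is then within distance $\ell$ of a junction.

Next apply it to $y^\tau$ with the links $K_\sigma$, $\sigma\subset\tau$. Since $y^\tau$ is correct on $K_\tau$, a member of $W$ lies in another junction or in a link $K_\sigma$ with $\sigma\not\subset\tau$. In the second case it is also wrong in $y$, by Lemma A.3(iii). It is then within distance $\ell$ of a junction, which is not $K_\tau$ by Lemma A.1(ii). Consequently,
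$$\text{every wrong agent of }y^\tau\text{ in }X\text{ lies in a zone other than }Z_\tau.\tag{5}$$

*Step 2: Splitting the loss.* Call $z$ *separated* if it has no wrong agent in $X\cap Z_0$. By Step 1, both $y$ and $y^\tau$ are separated. Let $\upsilon$ range over $0$ and the junction types, and put
$$\Delta_\upsilon(z)=f(x^*)-f(z_{Z_\upsilon},x^*_{-Z_\upsilon})\ge0 .$$
All outside neighbors of a zone lie in $X\cap Z_0$. For separated $z$, no clique therefore contains wrong agents from two different sets $Z_\upsilon$. Summing over the terms of $f$ gives
$$f(x^*)-f(z)=\sum_\upsilon\Delta_\upsilon(z).\tag{6}$$

Let $z\in\{y,y^\tau\}$. Its wrong agents in $Z_0$ are interior, because $\partial\subseteq X$. By (6), resetting them to $x^*$ gains $\Delta_0(z)$. Stability on $I$ gives $\Delta_0(z)=0$.

*Step 3: Other zones do not get worse.* Let $K_\upsilon$ be a junction other than $K_\tau$. Let $z$ equal $y$ on $Z_\upsilon$ and $y^\tau$ elsewhere. Then $z$ is separated.

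A boundary agent at which $z$ and $y^\tau$ differ has its type contained in $\tau$, by Lemma A.3(iii), and in $\upsilon$, by Lemma A.1(ii). Since $|\tau\cap\upsilon|\le2$, all such agents lie in the single link $K_{\tau\cap\upsilon}$. Lemma A.3 gives $f(z)\le f(y^\tau)$. By (6), this means
$$\Delta_\upsilon(y^\tau)\le\Delta_\upsilon(y).\tag{7}$$

*Step 4: Conclusion.* By (5), $\Delta_\tau(y^\tau)=0$. Together with Lemma A.3(iv), (6) and (7), this gives
$$0\ge f(y^\tau)-f(y)\ge\Delta_\tau(y)\ge0 .$$
Thus $\Delta_\tau(y)=0$ for every junction. Since also $\Delta_0(y)=0$, equation (6) yields $f(y)=f(x^*)$. This holds at every state, so $\pi$ is globally optimal. □

**Lemma A.5.** *Every $\ell$-partition has a locally compatible ADG of in-degree at most*
$$\max_{\text{regions }R}\Big(|\partial\cap B_\rho(R)|+\operatorname{tw}(G_c[R])\Big).$$

*Proof.* Suppose $R$ belongs to the type of a boundary agent. Then it belongs to the type of each parent, so all parents lie in $\partial\cap B_\rho(R)$.

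Number the interior agents of each region $R$ in the reverse of an optimal elimination order of $G_c[R\setminus\partial]$. Give them exactly the parents required by (c). A path as in (c) starting at an interior agent $i\in R$ stays in $R$, because interior agents have no neighbors in other regions. The boundary parents of $i$ thus lie in $\partial\cap R$. Its interior parents are its neighbors at the moment of its elimination, and there are at most $\operatorname{tw}(G_c[R])$ of them. □

**Proof of Corollary 4.5**

By Theorem 4.3 and Lemma A.5, it suffices to construct suitable partitions.

(i) Bonamy et al. [2024, Theorem 1.1] prove that for every $F$ there is a function $\kappa$ with the following property. For each $t>0$, every $F$-minor-free graph is covered by three families of vertex sets of diameter at most $\kappa(t)$, where distinct sets in one family are more than $t$ apart. Take $t=6\rho$ and assign each agent to one set containing it. A ball of radius $3\rho$ meets at most one set from each family, so this is an $\ell$-partition. Each region satisfies $|B_\rho(R)|\le(d+1)^{\kappa(6\rho)+\rho}$, which bounds both terms in Lemma A.5.

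(ii) Put $m=6\rho+1$. If $L<4m$, use one region, which gives in-degree at most $2L<8m$.

Otherwise, split the cycle $\mathbb Z_L$ into $q=2\lfloor L/(2m)\rfloor\ge4$ consecutive arcs $A_0,\dots,A_{q-1}$ with lengths between $m$ and $2m$. Use as regions the bricks
$$A_j\times(A_k\cup A_{k+1}),\qquad j\equiv k\pmod 2,$$
with indices modulo $q$. A ball of radius $3\rho$ lies in some set $(A_j\cup A_{j+1})\times(A_k\cup A_{k+1})$. One of its two rows is a single brick, so the ball meets at most three bricks.

Each brick $R$ has treewidth at most $2m$ and at most $12m$ boundary agents. The set $B_\rho(R)$ meets at most seven bricks. The in-degree is therefore at most $86m=O(\min\{\ell,L\})$. □

## B PROOF OF THE LOGARITHMIC UPPER BOUND

For independent standard Gaussians $(\eta_v)$ and $h\in\mathbb R$, put
$$f_h(a)=J\sum_{uv\in E(\mathbb T_L)}a_ua_v+\sum_v(h+\varepsilon\eta_v)a_v .$$
With $\vee$ and $\wedge$ denoting coordinatewise maximum and minimum,
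$$f_h(a\vee w)+f_h(a\wedge w)\ge f_h(a)+f_h(w).\tag{8}$$
We assume $L\ge2\ell+4$, so that the balls used below, together with their neighbors, look as they do in $\mathbb Z^2$.

A *plus optimum* of $B_t(v)$ maximizes $f_h$ among joint actions equal to $+1$ outside the ball. *Minus optima* are defined in the same way. We use the following zero-temperature case of Aizenman et al. [2020, Theorem 1.1].

**Decay theorem.** *There are $C_0,c_0>0$, depending only on $J/\varepsilon$, such that for every fixed $h$ and $t$, the almost surely unique plus and minus optima of $B_t(v)$ differ at $v$ with probability at most $C_0e^{-c_0t}$.*

We also need two standard consequences of (8), as in Topkis [1978].

*Monotonicity.* Let $a$ and $a'$ be plus optima at fields $h<h'$. Then $a\le a'$, since otherwise
$$f_{h'}(a\vee a')-f_{h'}(a')\ge f_{h'}(a)-f_{h'}(a\wedge a')>f_h(a)-f_h(a\wedge a')\ge0 .$$
Hence there is a threshold $\theta_t^+(v)$ such that all plus optima have $a_v=-1$ for $h$ below it and $a_v=+1$ for $h$ above it. Minus optima have a threshold $\theta_t^-(v)$ in the same way. Both thresholds lie within $4J$ of $-\varepsilon\eta_v$ and depend only on the Gaussians in $B_t(v)$.

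*Comparison.* Let $a$ be stable on $B_t(v)$, and let $w$ be a minus optimum. Then $f_h(a\vee w)\le f_h(a)$, so by (8), $a\wedge w$ is also a minus optimum. Thus $a$ lies above some minus optimum and, symmetrically, below some plus optimum. It follows that
$$a_v=+1\ \Rightarrow\ h\ge\theta_t^+(v),\qquad a_v=-1\ \Rightarrow\ h\le\theta_t^-(v).\tag{9}$$
Applying (9) to minus optima gives $\theta_t^+(v)\le\theta_t^-(v)$. Write $\Theta_t(v)=[\theta_t^+(v),\theta_t^-(v)]$.

**Lemma B.1.** *If $h\notin\Theta_\ell(v)$ for every $v$, then $f_h$ is $\ell$-correctable on $\mathcal N$.*

*Proof.* Fix a maximizer $x^*$ and an agent $v$. By symmetry, assume $h>\theta_\ell^-(v)$. Choose a minus optimum $w\le x^*$ of $B_\ell(v)$. Then $w_v=x_v^*=+1$.

If $a_v=-1$, then $a\wedge w$ equals $-1$ at $v$ and outside the ball, so $f_h(a\wedge w)<f_h(w)$. By (8), $f_h(a\vee w)>f_h(a)$. Finally, $a\vee w=(x_U^*,a_{-U})$ for $U=\{u:w_u=+1\}\subseteq B_\ell(v)$. □

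The next lemma handles all values of $h$ at once. Its ingredients, the cluster swap and the uniform shift of the Gaussian field, are standard and appear in Aizenman et al. [2020].

**Lemma B.2.** *The threshold $\theta_t^+(v)$ has a density bounded by $(2t+1)/\varepsilon$. Moreover, there are $C_1\ge1$ and $c_1>0$, depending only on $J$ and $\varepsilon$, such that*
$$\Pr\big[\theta_\ell^+(v)\ne\theta_\ell^-(v)\big]\le C_1e^{-c_1\ell}.$$

*Proof.* Let $\bar\eta$ be the mean of the Gaussians in $B_t(v)$. Adding $x$ to all of them lowers $\theta_t^+(v)$ by $\varepsilon x$. Hence $\theta_t^+(v)+\varepsilon\bar\eta$ depends only on the differences $\eta_u-\bar\eta$, which are independent of $\bar\eta$. Since $|B_t(v)|\le(2t+1)^2$, the density bound follows.

By the decay theorem and the inequality $\min\{x,y\}\le\sqrt{xy}$,
$$
\mathbb E|\Theta_t(v)|=\int_{\mathbb R}\Pr[\theta_t^+(v)<h<\theta_t^-(v)]\,dh
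\le\int_{\mathbb R}\sqrt{C_0e^{-c_0t}\,\Pr[|h+\varepsilon\eta_v|\le4J]}\,dh
=C_2e^{-c_0t/2},
$$
where $C_2$ is finite and depends only on $J$ and $\varepsilon$.

Suppose now that $\theta_\ell^+(v)<h<\theta_\ell^-(v)$ for some $h$. Take a plus optimum $a$ and a minus optimum $a'$ of $B_\ell(v)$ at this field. Let $D$ be the component of $v$ among the agents of the ball at which they disagree. If $D\subseteq B_{\ell-1}(v)$, exchanging $a$ and $a'$ on $D$ preserves $f_h(a)+f_h(a')$. Both would remain optima, giving a plus optimum with action $-1$ at $v$. This is impossible, so $D$ reaches distance $\ell$ from $v$.

Put $t=\lfloor(\ell-1)/3\rfloor$ and choose $u\in D$ at distance $2t+1$ from $v$. The balls $B_t(u)$ and $B_t(v)$ are disjoint and lie in $B_\ell(v)$. Both $a$ and $a'$ are stable on each ball, and they disagree at both centers. By (9), $h\in\Theta_t(u)\cap\Theta_t(v)$.

For a fixed $u$, these two intervals are independent. If they meet, the left endpoint of one lies in the other. This has probability at most $2(\ell/\varepsilon)C_2e^{-c_0t/2}$. Summing over the at most $4\ell$ choices of $u$ proves the lemma. □

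**Proof of Theorem 5.1**

Take $\ell=\lceil c_1^{-1}\log(C_1n|\mathcal S|/\delta)\rceil$ and the ADG of Corollary 4.5(ii). Its in-degree is as claimed. By (3), $Q^\pi(s,\cdot)$ equals, up to a constant, the function $f_h$ with Gaussians $\eta_s$ and field
$$h=h(s,\pi)=h_s+\gamma\sum_{s'}P_1(s'|s)V^\pi(s').$$
In particular, it has CG $\mathbb T_L$. If the construction uses one region, Theorem 4.3 applies with no further hypothesis. Otherwise $L\ge4(6\rho+1)\ge2\ell+4$. By Lemma B.2, with probability at least $1-\delta$, each interval $\Theta_\ell(v)$ at each state $s$ reduces to its left endpoint, which we denote by $\theta_{s,v}$.

It remains to exclude $h(s,\pi)=\theta_{s,v}$. The field depends on $\pi$ only through the map $\mu:\mathcal S\to\mathcal A$ that it plays. Fix such a map. Since $V^\mu=(\mathrm{Id}-\gamma P^\mu)^{-1}r^\mu$ and $P^\mu$ is not random,
$$h(s,\mu)=h'+\alpha\sum_u\mu_u(s)\eta_{s,u},$$
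where $\alpha$ is deterministic and $h'$ is independent of $\eta_s$.

If $\alpha=0$, equality has probability zero because $\theta_{s,v}$ has a density. If $\alpha\ne0$, choose $u\notin B_\ell(v)$ and condition on all Gaussians except $\eta_{s,u}$. Then $\theta_{s,v}$ is fixed and $h(s,\mu)$ has a density, so equality again has probability zero.

There are finitely many triples $(\mu,s,v)$. By Lemma B.1, with probability at least $1-\delta$, all functions $Q^\pi(s,\cdot)$ are simultaneously $\ell$-correctable on $\mathcal N$. The ADG is $\ell$-safe, which completes the proof. □

## C PROOF OF THE LOWER BOUNDS

Here there is one state, $\gamma=0$, the actions are $\pm1$, and $f$ is the reward.

**Lemma C.1.** *Let $j<i$ and $x\in\mathcal A$. Suppose that every $a$ with $f(a)\ge f(x)$ satisfies $a_i=a_j$ and $a_{N_d(i)}=x_{N_d(i)}$. Then there is a $G_d$-locally optimal policy under which agent $i$ plays $x_i$.*

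*Proof.* Start with the constant policy $x$. While (2) fails for some agent $m$ and some $b\in\mathcal A_{N_d(m)}$, reverse the table entry $\pi_m(b)$.

This process terminates, by a condensed form of the lexicographic argument of Ding et al. [2026]. For $e\in\{0,1\}^n$, let $Y(e)$ be the joint action generated when each agent $u$ follows its policy if $e_u=0$ and does the opposite if $e_u=1$. Before a step, $\pi[b]=Y(e)$ for some $e$ supported on $N_d(m)$. The step strictly increases $f(Y(e))$. Let $e'$ precede $e$ lexicographically. They first differ at some $u$ with $e_u=1$, so $u\in N_d(m)$ and $Y(e')_u\ne b_u$. Thus $Y(e')$ does not use the changed entry. The list $(f(Y(e)))_e$ therefore increases lexicographically at every step, and there are finitely many policies.

Each step either leaves $\pi[\varnothing]$ unchanged or increases its value. Hence $f(\pi[\varnothing])\ge f(x)$ throughout. The parents of $i$ therefore never change their played actions, so the played action of $i$ can change only in a step with $m=i$. Such a step leaves the earlier agent $j$ unchanged. Since $i$ and $j$ agree before and after it, the played action of $i$ never changes. □

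The next lemma is the usual reason why strong colouring numbers of grids grow linearly; cf. van den Heuvel et al. [2017].

**Lemma C.2.** *Let $G_d$ have in-degree at most $k$, and let $q=k+2\le L$. Every $q\times q$ square of $\mathbb T_L$ contains an induced path on at most $3q$ agents whose endpoints $j<i$ are its two earliest agents and satisfy $j\notin N_d(i)$.*

*Proof.* Take the earliest agent in each row of the square, and let $i$ be the latest of these. The row of $i$ contains no agent earlier than $i$, while every other row contains one.

Suppose every column contains an agent earlier than $i$. For each column, walk from $i$ along its row to that column, and then along the column until an earlier agent is first met. Suppose instead that some column contains no earlier agent. For each other row, walk from $i$ to that column, along it to the row, and along the row until an earlier agent is first met.

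In both cases we reach at least $q-1>k$ distinct earlier agents, by paths on at most $3q$ agents whose inner vertices exceed $i$. One of them, $j$, is not a parent of $i$. A shortest path from $j$ to $i$ within the vertex set of its path is induced. □

**Proof of Proposition 4.6**

Suppose the in-degree $k$ satisfies $k+2\le\min\{\ell/3,L\}$. Take a path $\Gamma$ from Lemma C.2 and set
$$f(a)=\sum_{uv\in E(\Gamma)}a_ua_v+\tfrac14a_j+\sum_{u\notin\Gamma}a_u .$$
The unique maximizer is the all-plus action. A wrong agent outside $\Gamma$ can be corrected alone. A wrong agent on $\Gamma$ can be corrected by resetting $\Gamma$, which has at most $\ell$ agents. So $f$ is $\ell$-correctable on $\mathcal N$.

Let $x$ equal $-1$ on $\Gamma$ and $+1$ elsewhere. Only $x$ and the maximizer have value at least $f(x)$, and no parent of $i$ lies on $\Gamma$. Lemma C.1 gives a $G_d$-locally optimal policy that is not globally optimal. □

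**Proof of Theorem 5.2**

Put $k=\lfloor c\log n\rfloor$, $q=k+2$ and $\xi=n^{-1/4}$. Take $n$ large enough that $\xi\le J/2$. Call a joint action *near-optimal* if its value is within $\xi$ of the maximum.

Choose $N=\lfloor L/(q+2)\rfloor^2$ disjoint squares of side $q+2$. In the central $q\times q$ square of each, fix a path given by Lemma C.2. These choices do not depend on $\eta$.

*Step 1: A trapping event.* Consider one such path $v_1,\dots,v_p$, and let $M$ be its set of outside neighbors. Put
$$\psi_t=\varepsilon\eta_{v_t}+J\cdot\#\{\text{neighbors of }v_t\text{ in }M\},\qquad S_t=\psi_1+\dots+\psi_t .$$
Let $E$ be the event that
$$\varepsilon\eta_u\ge5J\ \ (u\in M),\qquad |S_t|\le J/4\ \ (t<p),\qquad 0<S_p\le\xi/2 .$$

On $E$, changing any $u\in M$ from $-1$ to $+1$ gains at least $2J$. All near-optimal actions therefore equal $+1$ on $M$. Given this, the terms involving the path sum to
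$$J\sum_{t<p}a_{v_t}a_{v_{t+1}}+\sum_{t<p}S_t(a_{v_t}-a_{v_{t+1}})+S_pa_{v_p}.$$
Relative to the all-plus path, each sign change costs at least $3J/2>\xi$, and the all-minus path costs $2S_p\in(0,\xi]$. Hence all near-optimal actions are constant on the path, and all maximizers equal $+1$ on it. Reversing the path in a maximizer gives a near-optimal action $x$.

Call an agent *fragile* if both of its actions occur among near-optimal joint actions. If $E$ holds and no parent of the endpoint $i$ is fragile, Lemma C.1 applies to $x$. It gives a $G_d$-locally optimal policy in which $i$ plays $-1$, and this policy is suboptimal.

*Step 2: Some trapping event occurs.* The affine map from $(\varepsilon\eta_{v_t})_t$ to $(S_t)_t$ has determinant one. The permitted values of $(S_t)_t$ have volume $(J/2)^{p-1}\xi/2$, and they satisfy $|\varepsilon\eta_{v_t}|\le4J$ for all $t$. Also $p\le3q$ and $1\le|M|\le9q$. Hence
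$$\xi e^{-C_3q}\le\Pr[E]\le\tfrac12$$
for some $C_3=C_3(J,\varepsilon)>0$. Take $c=1/(4C_3)$. The events $E_1,\dots,E_N$ of the different squares depend on disjoint sets of Gaussians. The probability that none occurs is thus at most $\exp(-Ne^{-2C_3}n^{-1/2})=o(1)$.

*Step 3: The parents are not fragile.* We use the isolation argument of Mulmuley et al. [1987]. For any agent $u$,
$$\max_{a_u=+1}f-\max_{a_u=-1}f=2\varepsilon\eta_u+g(\eta_{-u})$$
for some function $g$. If $u$ is fragile, this difference has absolute value at most $\xi$. Conditionally on $\eta_{-u}$, that has probability at most $\xi/\varepsilon$.

Let $F_m$ be the event that $E_m$ is the first trapping event to occur, and let $u$ be a parent of the endpoint $i$ of the $m$th path. Then $u$ is not on that path. If $u$ belongs to its set $M$, then $u$ is not fragile on $F_m$.

Otherwise $\eta_u$ does not enter $E_m$, and it enters at most one earlier event. Remove the condition on that earlier event, if there is one, from the definition of $F_m$. This gives an event $F'\supseteq F_m$ that is determined by $\eta_{-u}$ and satisfies $\Pr[F']\le2\Pr[F_m]$. Therefore
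$$\Pr[F_m\text{ and }u\text{ is fragile}]\le\frac{2\xi}{\varepsilon}\Pr[F_m].$$
Summing over the at most $k$ parents and over the disjoint events $F_m$ gives at most $2k\xi/\varepsilon=o(1)$. With probability $1-o(1)$, Step 1 therefore applies to the first trapping event that occurs. □
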